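# The Cost of Estimating Symmetric Preconditioner Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability $\|I-M^{-1}A\|_F$ of a preconditioner can be sketched for the price of a few conjugate gradient steps. For positive definite systems, however, convergence is governed by the eigenvalues of $M^{-1}A$, and these do not determine the stability. They do determine the symmetric stability $\|I-M^{-1/2}AM^{-1/2}\|_F$. We find the cost of estimating the latter when $A$ and $M^{-1}$ can only be applied to vectors. For $d\times d$ matrices with $\|A\|\le1$ and $\|A^{-1}\|,\|M^{-1}\|\le\kappa$, an estimate within a factor $\alpha\ge2$ takes $\min\{d/\alpha^2,(\kappa/\alpha^4)^{1/5}\}$ products, up to logarithmic factors. The lower bound covers all adaptive randomized algorithms in exact arithmetic. It holds even for preconditioners so good that the linear system itself can be solved to fixed accuracy in a constant number of steps.

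## 1. Introduction

DiPaolo and Gu [10] proposed ranking preconditioners by their stability $\|I-M^{-1}A\|_F$, and showed that a constant number of products with $A$ and $M^{-1}$ estimates it. Suppose $A$ and $M$ are positive definite. The worst-case convergence of preconditioned conjugate gradients in the energy norm is then determined by the eigenvalues $\lambda_i$ of $M^{-1}A$. The stability mixes their distance from one with the non-normality of $M^{-1}A$, which can dominate. Removing the non-normality leaves the *symmetric stability*
$$\sigma=\|I-M^{-1/2}AM^{-1/2}\|_F=\Big(\sum_i(1-\lambda_i)^2\Big)^{1/2}.$$
Given a factorization $M=LL^T$, one can sketch $I-L^{-1}AL^{-T}$ and obtain $\sigma$ at constant cost. But conjugate gradients needs no factor, and a preconditioner such as a multigrid cycle does not come with one. We ask what $\sigma$ costs with only the access that the solver has.

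### 1.1. Contributions

Our main result is that the cost of a factor-$\alpha$ estimate is, up to logarithms,
$$q_\star=\min\{d/\alpha^2,\ (\kappa/\alpha^4)^{1/5}\}.$$

- We give an algorithm using $O(\lceil q_\star\rceil\log(\kappa d))$ products. It does not assume that $M$ is a good preconditioner (Theorem 2.5).
- We prove that $\Omega(q_\star/\log^4\kappa)$ products are necessary, even if every $\lambda_i$ lies in $[0.9,1.6]$ (Theorem 2.6).
- For $\kappa\ge d^5$ and fixed $\alpha$, it follows that randomized algorithms need $\Omega(d/\log^4d)$ products. For the ordinary stability, randomization reduces the cost from $d$ to a constant [10].
- A constant number of products gives a factor $O(\kappa^{1/4})$, which is optimal up to logarithms. The ordinary stability can be off by a factor of order $\kappa^{1/2}$.

### 1.2. Prior Art

Stability was studied as a predictor of performance in [3]. Its symmetric form appears in superlinear convergence bounds for conjugate gradients [1]. Balabanov, Nouy and Pasco [2] sketch preconditioner errors in general inner products, using a factor of the matrix that defines the inner product.

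Without a factor, the usual remedy is a polynomial approximation to a matrix square root, as in [19], whose degree grows like $\kappa^{1/2}$. Extended Krylov methods lower this to $\kappa^{1/4}$ when both a matrix and its inverse can be applied [11]. Our algorithm goes below both rates because it never needs an accurate square root. It also uses deflation, following Hutch++ [15] and Krylov-aware trace estimation [6]; see [5] for recent work on ordinary Frobenius norms.

Lower bounds for matrix-vector queries are known for linear systems [4, 9], Gaussian sampling [7] and spectral densities [16]. We know of none for the present problem, where the function of the eigenvalues is a quadratic and the preconditioned system is well conditioned.

Our proof borrows several ideas. Hiding the input by a random rotation and passing to Wishart matrices follows [7]. Conditioning a Gaussian matrix on adaptive queries follows [18]. The principle that noise makes eigenvalues act like short intervals is due to Greenbaum [12]. Musco, Musco and Sidford [17] showed that a few geometrically spaced intervals force large polynomial degree. Our count of degrees through minors is the McMillan degree of linear systems theory.

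### 1.3. Overview

Section 2 contains the algorithm, its analysis and the matching lower bound. Section 3 lists what remains open. The results are theoretical, and we report no experiments.

#### 1.3.1. Notation

Matrices are real. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants that may change between lines. We write
$$P=M^{-1},\qquad B=I-PA,\qquad F=A^{1/2}BA^{-1/2}=I-A^{1/2}PA^{1/2},$$
so that $\sigma^2=\|F\|_F^2=\operatorname{tr}B^2$.

For $\kappa\ge2$, let $\mathcal C(d,\kappa)$ be the set of pairs of positive definite $d\times d$ matrices with $\|A\|\le1$ and $\|A^{-1}\|,\|P\|\le\kappa$. The first condition is a normalization, since scaling $A$ and $M$ together preserves $\sigma$.

A *query* is one product $Av$ or $Pv$. For $\alpha\ge2$, an *$\alpha$-estimator* is an adaptive randomized algorithm that, on every pair in $\mathcal C(d,\kappa)$, returns a number in $[\sigma,\alpha\sigma]$ with probability at least $2/3$. Arithmetic is exact, and we count queries in the worst case.

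## 2. Algorithms

Section 2.1 shows how far apart the two stabilities can be. Section 2.2 describes the estimator, Section 2.3 analyzes it, and Section 2.4 proves that its cost is nearly optimal.

### 2.1. The Ordinary Stability is Not a Substitute

The following blocks will also drive the lower bound. For $y\ge1$, put $r=\sqrt{y^2-1}$, $J=\operatorname{diag}(1,-1)$, and
$$P(y)=\begin{pmatrix}y&r\\r&y\end{pmatrix},\quad A_0(y)=P(y)^{-1}=\begin{pmatrix}y&-r\\-r&y\end{pmatrix},\quad A_1(y)=\tfrac54A_0(y)+\tfrac14J.\tag{1}$$
The eigenvalues of $P(y)$ lie in $[1/(2y),2y]$. Since $P(y)J$ has trace $0$ and determinant $-1$, the eigenvalues of $P(y)A_1(y)$ are $1$ and $3/2$. In particular $A_0\preceq A_1\preceq\frac32A_0$.

**Proposition 2.1.** *On $\mathcal C(d,\kappa)$ we have $\sigma\le\|B\|_F\le\sqrt\kappa\,\sigma$. The upper bound is attained up to a constant when $d=2$.*

*Proof.* Cauchy–Schwarz gives $\operatorname{tr}B^2\le\|B\|_F^2$, and $B=A^{-1/2}FA^{1/2}$ gives the upper bound. For the pair $A_1(y),P(y)$, direct calculation gives $\sigma=1/2$ and $\|B\|_F=y/2$. After scaling, this pair has $\kappa=O(y^2)$. ∎

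### 2.2. Computing Symmetric Stability via Filtering and Deflation

For a standard Gaussian vector $g$, the number $g^TB^2g$ is an unbiased estimate of $\sigma^2$, but its variance can be of order $\kappa\sigma^4$. We reduce this variance by a factor $m^4$ using polynomials of degree $O(m)$, and by a further factor $p$ by deflating $p$ eigenvalues. The two costs add, which produces the exponent $1/5$.

**Lemma 2.2.** *For each integer $m\ge1$ there is a polynomial $\omega$ of degree less than $m$ such that $\phi(x)=1-x\omega(x)^2$ satisfies, on $[0,1]$,*
$$0\le\phi\le1,\qquad|\omega|\le2m,\qquad\sqrt x\,\phi(x)\le C/m.$$

*Proof.* The degree-$m$ Fejér mean of $\operatorname{sign}(\sin\vartheta)$ is a combination of $\sin j\vartheta$ with $j$ odd. It therefore equals $u(\sin\vartheta)$ for an odd polynomial $u(t)=t\omega(t^2)$, and $|u|\le1$ on $[-1,1]$.

Let $0<\vartheta\le\pi/2$. Bernstein's inequality gives $|u(\sin\vartheta)|\le m\vartheta\le2m\sin\vartheta$. The Fejér kernel has mass $O(1/(m\vartheta))$ outside $[-\vartheta,\vartheta]$, so $1-u(\sin\vartheta)^2\le C/(m\sin\vartheta)$. ∎

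Set $\omega_A=\omega(A)$, $\phi_A=\phi(A)$, $\omega_P=\kappa^{-1/2}\omega(P/\kappa)$ and $\phi_P=\phi(P/\kappa)$. Define the filter
$$\mathcal F(H)=\omega_PHP\omega_P+A\omega_A\phi_PH\omega_A+\phi_PH\phi_A.$$
It preserves the trace exactly, because
$$\operatorname{tr}\mathcal F(H)=\operatorname{tr}\Big(H\big[(I-\phi_P)+(I-\phi_A)\phi_P+\phi_A\phi_P\big]\Big)=\operatorname{tr}H.\tag{2}$$

> **Algorithm 1.** *Data:* a pair in $\mathcal C(d,\kappa)$ and positive integers $m,p$ with $2p+1\le d$.
>
> 1. Let $t=\lceil\log_2(400\kappa d)\rceil$ and draw a standard Gaussian $d\times(2p+1)$ matrix $\Omega$. Compute a basis $U$ of the range of $B^t\Omega$ with $U^TAU=I$.
> 2. Set $s=\operatorname{tr}(U^TB^TABU)^{1/2}$, $\tau=8s/\sqrt p$ and $f(x)=\max\{x^2-\tau^2,0\}$. Let $H_0=Uf(U^TABU)U^TA$.
> 3. Draw $3200$ independent copies of $X=\operatorname{tr}H_0+g^T\mathcal F(B^2-H_0)g$, with $g$ standard Gaussian.
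> 4. Return $(2\overline{X^2})^{1/4}$, where $\overline{X^2}$ is the mean of their squares.

Once $U$ and $AU$ are stored, applying $H_0$ needs no queries. The total is therefore $O(pt+m)$ queries. We have not optimized the constants.

### 2.3. Approximation Guarantees and Runtime Bounds

If $\sigma=0$, then $B=0$ and the algorithm returns $0$. Assume $\sigma>0$ from here on. The first lemma adapts the usual analysis of subspace iteration [13].

**Lemma 2.3.** *Always $s\le\sigma$. With probability at least $0.9$, we have $s^2\ge p\sigma^2/(4d)$ and*
$$B^2-H_0=h(PA)+E,\qquad h(\lambda)=\min\{(1-\lambda)^2,\tau^2\},\qquad\|E\|_F\le8\sqrt\kappa\,2^{-t}\sigma^2.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $F^tA^{1/2}\Omega$. Then $s=\|F\Pi\|_F\le\sigma$ and $A^{1/2}H_0A^{-1/2}=f(\Pi F\Pi)$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $F$, and let $V$ hold orthonormal eigenvectors for the first $p$. Put $\Omega_1=V^TA^{1/2}\Omega$ and $W=A^{1/2}\Omega\Omega_1^\dagger$, so that $V^TW=I$. We have $\mathbb E\|A^{1/2}\Omega\|_F^2\le d^2$. The inverse Wishart mean gives $\mathbb E\|\Omega_1^\dagger\|_F^2=\operatorname{tr}((V^TAV)^{-1})/p\le\kappa$. By Markov's inequality, with probability at least $0.9$,
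$$\|W\|\le20d\sqrt\kappa\le2^{t-1}.$$
Assume this event.

Let $j\le p$ with $\mu_j>0$. For $w$ in the span of the first $j$ columns of $W$, we have $\|F^tw\|\ge(\mu_j/2)^t\|w\|$. The ratios $\|F^{i+1}w\|/\|F^iw\|$ are nondecreasing in $i$. Thus $\|Fx\|\ge\mu_j\|x\|/2$ on the $j$-dimensional space of vectors $x=F^tw$. Consequently $s^2\ge\frac14\sum_{j\le p}\mu_j^2$. This gives both $s^2\ge p\sigma^2/(4d)$ and $\tau\ge4\mu_{p+1}$.

Next, $(I-\Pi)F^t=(I-\Pi)F^t(I-WV^T)$ and $V^T(I-WV^T)=0$. Hence $\|(I-\Pi)F^t\|\le(2\mu_{p+1})^t$. Let $\Pi_1$ be the spectral projector of $F$ for $\{|x|>\tau\}$, and let $\Pi_2=I-\Pi_1$. Then $\|(I-\Pi)\Pi_1\|\le2^{-t}$, and so also $\|\Pi_1\Pi\Pi_2\|\le2^{-t}$. It follows that
$$F'=F\Pi_1+\Pi_2\Pi(F\Pi_2)\Pi\Pi_2\quad\text{satisfies}\quad\|F'-\Pi F\Pi\|_F\le4\cdot2^{-t}\sigma.$$
The matrix $F'$ is block diagonal, and its second block has norm at most $\tau$, so $f(F')=f(F)$. The function $f$ is $2\sigma$-Lipschitz on $[-\sigma,\sigma]$. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as expansion in the two eigenbases shows. The bound on $E=A^{-1/2}(f(F)-f(\Pi F\Pi))A^{1/2}$ follows. ∎

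**Lemma 2.4.** *If $m\le2\kappa^{1/4}$, then $\|\mathcal F(h(PA))\|_F^2\le C\sigma^2(\tau^2+\sigma\tau+\kappa\tau^2/m^4)$.*

*Proof.* Put $\beta=\sqrt{1+\sigma}+\sqrt\kappa/m^2$. We have $\|A^{1/2}P^{1/2}\|\le\sqrt{1+\sigma}$, and Lemma 2.2 gives
$$\|A^{1/2}\omega_A\|,\ \|P^{1/2}\omega_P\|\le1,\qquad\|\phi_PP^{1/2}\|\,\|A^{1/2}\phi_A\|\le C\sqrt\kappa/m^2.$$
Apply these to the three terms of $\mathcal F$. For every matrix $K$, in both the spectral and the Frobenius norm,
$$\|\mathcal F(P^{1/2}KA^{1/2})\|\le C\beta\|K\|.\tag{3}$$
Also,
$$\mathcal F(I)=(I-\phi_P)+(I-\phi_A)+\phi_P\phi_A-A\omega_AP\omega_P^2\omega_A.$$
The last term has norm at most $\sqrt{1+\sigma}\,\|\omega_P\|\|\omega_A\|\le16\sqrt{1+\sigma}$. Thus $\|\mathcal F(I)\|\le C\beta$.

For any function $\psi$, the singular value decomposition of $P^{1/2}A^{1/2}$ gives $\psi(PA)=P^{1/2}KA^{1/2}$, where $K$ has singular values $|\psi(\lambda_i)|/\sqrt{\lambda_i}$. Split $h=h_++h_-$, with the parts supported on $\lambda\ge1/2$ and $\lambda<1/2$. Let $\tau_*=\min\{\tau,\tau^2\}$.

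For the first part, $h_+(\lambda)^2/\lambda\le2\tau_*(1-\lambda)^2$. So (3) gives $\|\mathcal F(h_+(PA))\|_F^2\le C\beta^2\tau_*\sigma^2$.

For the second, let $b=\min\{1,\tau^2\}$. Then $|h_-(\lambda)-b|\le6b\sqrt\lambda$ for all $\lambda>0$. This is immediate for $\lambda\ge1/2$. For $\lambda<1/2$, the left side vanishes if $\tau\le1/2$; otherwise it is at most $2\lambda$, while $b\ge1/4$.

Writing $h_-=b+(h_--b)$ now gives $\|\mathcal F(h_-(PA))\|\le C\beta b$. At most $4\sigma^2$ eigenvalues lie below $1/2$, so this matrix has rank at most $12\sigma^2$. Since $b^2\le\tau_*$, its squared Frobenius norm is also at most $C\beta^2\tau_*\sigma^2$. Expanding $\beta^2\tau_*$ finishes the proof. ∎

**Theorem 2.5.** *There is an $\alpha$-estimator using $O(\lceil q_\star\rceil\log(\kappa d))$ queries.*

*Proof.* We give a method for each term of $q_\star$. If $2p+1>d$ in either, read both matrices with $2d=O(p)$ queries instead.

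For the first term, take $p=\lceil4d/\alpha^2\rceil$ and return $\alpha s$. Lemma 2.3 shows that this succeeds with probability at least $0.9$.

For the second, run Algorithm 1 with $m=\lceil(\kappa/\alpha^4)^{1/5}\rceil$ and $p=C_1m$, where $C_1$ is a large integer constant. Condition on an $\Omega$ for which Lemma 2.3 holds. Since $\tau\le8\sigma/\sqrt p$, Lemma 2.4 gives
$$\|\mathcal F(h(PA))\|_F^2\le C\sigma^4\Big(\frac1{\sqrt p}+\frac\kappa{m^4p}\Big)\le\frac{\alpha^4\sigma^4}{100}.$$
By Lemma 2.2, $\|\mathcal F(E)\|_F\le5m\|E\|_F\le\sigma^2/5$.

By (2), $\mathbb EX=\sigma^2$. Moreover $\operatorname{Var}X\le2\|\mathcal F(B^2-H_0)\|_F^2\le\alpha^4\sigma^4/16$. Hence
$$\sigma^4\le\mathbb EX^2\le\alpha^4\sigma^4/8.$$
A quadratic polynomial in Gaussian variables satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ by hypercontractivity [14]. Chebyshev's inequality puts $\overline{X^2}$ between $\frac12\mathbb EX^2$ and $\frac32\mathbb EX^2$ with probability at least $0.9$. The output then lies in $[\sigma,\alpha\sigma]$. ∎

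The proof gives two variants. With $\alpha=2$, averaging copies of $X$ estimates $\sigma^2$ to relative error $\eta$ in $O(\kappa^{1/5}(\log(\kappa d)+\eta^{-2}))$ queries. At the other extreme, $X=g^TB^2g$ has $\mathbb EX^2\le(1+2\kappa)\sigma^4$. Step 4 applied to this $X$ achieves the factor $2\kappa^{1/4}$ with $O(1)$ queries.

### 2.4. The Exponents in Theorem 2.5 are Tight

**Theorem 2.6.** *Every $\alpha$-estimator uses at least $c\,q_\star/\log^4\kappa$ queries. This remains true if it need only succeed when all eigenvalues of $M^{-1}A$ lie in $[0.9,1.6]$.*

The hard input hides a large scalar block among copies of the blocks (1). The masking blocks themselves contribute to $\sigma$, so we can afford only polylogarithmically many values of $y$. An algorithm could annihilate so few values with a polynomial of low degree. We prevent this with a tiny Gaussian perturbation, which makes each value act like an interval.

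#### 2.4.1. A Few Short Intervals Control a Polynomial

Let $\ell$ be a large integer and $C_0$ a large integer constant. Put
$$Y=e^\ell,\qquad\rho=Y^{-12},\qquad L=C_0\ell^2,\qquad\mathcal E=\bigcup_{i=0}^{L\ell}[e^{i/L},e^{i/L+\rho}].$$

**Lemma 2.7.** *For $1\le a\le Y/e$, every polynomial $f$ of degree at most $D$ satisfies*
$$|f(0)|\le\exp\big(CD\ell\sqrt{a/Y}\big)\max_{\mathcal E\cap[a,Y]}|f|.$$

*Proof.* Let $\gamma=\frac12-\frac1\ell$ and $G(s)=e^{-\gamma s}\log|1-e^s|$. The classical Mellin integral of $\log|1-x|$ gives
$$\int_{\mathbb R}G=\frac\pi\gamma\cot\pi\gamma\ge\frac1\ell.$$
The average $G_\rho(s)=\rho^{-1}\int_s^{s+\rho}G$ has the same integral. Its total variation is at most
$$\frac2\rho\int_{|s|\le3\rho}|G|+\int_{|s|\ge\rho}|G'|\le C\ell.$$
Here we used that $G$ has a logarithmic singularity at $0$ and decays exponentially, uniformly for $\gamma\in[\frac14,\frac12]$. Every Riemann sum of $G_\rho$ with mesh $1/L$ is therefore at least $1/\ell-C\ell/L$, which is nonnegative for large $C_0$.

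Take the density $e^{-\gamma s}/(L\rho)$ on $\bigcup_{i\in\mathbb Z}[i/L,i/L+\rho]$, and let $\nu$ be its image under $x=e^s$. For $\zeta>0$,
$$\int\log|1-x/\zeta|\,d\nu(x)=\frac{\zeta^{-\gamma}}L\sum_{i\in\mathbb Z}G_\rho(i/L-\log\zeta)\ge0.$$

We claim that the integral over $[a,Y]$ alone is at least $-C\ell Y^{-\gamma}$. If $\zeta\le a/2$, the integrand is nonnegative there. If $\zeta>a/2$, the omitted part $x<a$ is nonpositive, and the omitted part $x>Y$ is at most $\int_{x>Y}\log(2x)\,d\nu\le C\ell Y^{-\gamma}$. This proves the claim.

Now $\nu([a,Y])\ge ca^{-\gamma}$ and $(a/Y)^\gamma\le e\sqrt{a/Y}$. The normalized restriction $\bar\nu$ to $[a,Y]$ thus satisfies
$$\int\log|1-x/\zeta|\,d\bar\nu(x)\ge-C\ell\sqrt{a/Y}.$$
This extends to all complex $\zeta\ne0$, because $|1-x/\zeta|\ge|1-x\operatorname{Re}(1/\zeta)|$. If $f(0)\neq0$, summing over the zeros of $f$ proves the lemma. ∎

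#### 2.4.2. The Hard Input

An estimator needs at least one query to tell $\sigma=0$ from $\sigma>0$. Suppose, for a contradiction, that one uses $q$ queries with $1\le q\le c\,q_\star/\log^4\kappa$. Take $\ell=\lfloor\frac12\log(\kappa/35)\rfloor$. By choosing $c$ small, we may assume that $\ell$ is as large as needed and that
$$\alpha^2q^{5/2}\ell^{10}\le c'Y,\qquad\alpha^2q\ell^4\le c'd,\tag{4}$$
with $c'$ as small as needed.

Let $y_i=1+e^{i/L}$ for $0\le i\le L\ell$. There are $N=O(\ell^3)$ such values. Put $n=q\ell$ and $n'=\lceil4\alpha^2\rceil nN$. For $\theta\in\{0,1\}$, let $(\hat A,\hat P)$ be the direct sum of:

- $n$ copies of $(A_b(y_i),P(y_i))$ for each $i$ and each $b\in\{0,1\}$;
- $n$ copies of $(A_0(1),P(1))=(I_2,I_2)$;
- $n'$ *hidden* copies of the scalar pair $(1+\theta/2,\,1)$.

The dimension is $d_0=O(\alpha^2q\ell^4)$, which is at most $\min\{d,Y\}$ by (4). Both matrices have spectrum in $[1/(4Y),6Y]$. Their symmetric stability is $\sigma_\theta=\frac12\sqrt{nN+\theta n'}$, so $\sigma_1\ge2\alpha\sigma_0$.

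Let $O$ be Haar orthogonal. Let $Z_A,Z_P$ be independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it. With $\epsilon=Y^{-4}$, the input is
$$A=O\hat AO^T+\epsilon Z_A,\qquad P=O\hat PO^T+\epsilon Z_P.$$

With probability at least $0.99$, both $\|Z_A\|$ and $\|Z_P\|$ are at most $Y$. Each matrix then changes by a factor $1+O(Y^{-2})$ in the Loewner order, and so does each eigenvalue of their product. Thus all $\lambda_i$ lie in $[0.9,1.6]$, and $|\sigma-\sigma_\theta|\le0.1\sigma_0$.

Pad both matrices with an identity block to dimension $d$, divide $A$ by $7Y$, and multiply $P$ by $7Y$. The result lies in $\mathcal C(d,\kappa)$ and has the same $\sigma$. Therefore
$$\mathbb P_{\theta=1}(\text{output}>1.5\alpha\sigma_0)-\mathbb P_{\theta=0}(\text{output}>1.5\alpha\sigma_0)\ge0.32.\tag{5}$$
Padding and scaling are known operations, so we ignore them from now on.

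#### 2.4.3. Reduction to Inner Products

Let $k=2q$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^{d_0}$. Consider a game whose player sees only the inner products among the vectors $z_i$ defined so far. Round $j=1,\dots,q$ begins by setting $z_{2j-1}=g_{2j-1}$. The player then chooses a label specifying $W_j\in\{\hat A-I,\hat P-I\}$, and coefficients $c_j$ such that $v_j=\sum_{i<2j}c_{ji}z_i$ is a unit vector. Finally,
$$z_{2j}=g_{2j}+\epsilon^{-1}W_jv_j.\tag{6}$$

**Lemma 2.8.** *A randomized player who does not know $\theta$ can reproduce the output distribution of the estimator.*

*Proof.* We may assume that the queries to each matrix are orthonormal. Consider a new query $v$ to $A$, and let $\Pi$ project off the earlier queries to $A$. By symmetry, $(I-\Pi)Av$ is already known. Given $O$ and the past, the unqueried block $\Pi Z_A\Pi$ retains its Gaussian law, by orthogonal invariance and induction. Hence $\Pi Z_Av\sim N(0,\Pi+vv^T)$.

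The answer can therefore be simulated from $O\hat AO^Tv+\epsilon g$, with $g$ a fresh standard Gaussian vector: apply $\Pi$, add an independent $N(0,\epsilon^2)$ multiple of $v$, and restore the known part. The same holds for $P$.

To simulate these noisy answers, reveal $O$ only on the span $\mathcal K$ of the current $z_i$. Conditionally, it is a uniformly random isometry on $\mathcal K^\perp$. The component of a query orthogonal to $O\mathcal K$ pulls back to a uniform direction in $\mathcal K^\perp$. We realize that direction as the component of $g_{2j-1}$ in $\mathcal K^\perp$. If the query has no such component, any unit vector orthogonal to $O\mathcal K$ serves instead. The pulled-back query is then a vector $v_j$ whose coefficients are determined by known inner products.

The noisy answer is $Ov_j+\epsilon Oz_{2j}$. Inner products determine its component in the image of the current span and the length of the remainder. The direction of the remainder is uniform, and the player can sample it. ∎

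Fix the player's random choices. Call the sequence of labels and coefficients the *design*. Consider one copy of a block $(A_b(y),P(y))$, and stack its coordinates of $g_1,\dots,g_k$ into $\xi\in\mathbb R^{2k}$. By (6), the corresponding coordinates of $z_1,\dots,z_k$ form $T_b(y)^{-1}\xi$, where
$$T_b(y)=I-\Gamma_A\otimes(A_b(y)-I)-\Gamma_P\otimes(P(y)-I).$$
Here $\Gamma_A,\Gamma_P$ are strictly lower triangular $k\times k$ matrices. Row $2j$ of the one selected in round $j$ is $c_j^T/\epsilon$, and all other rows vanish.

For a symmetric $k\times k$ matrix $S$, put
$$Q_b(y)=T_b(y)^{-T}(S\otimes I_2)T_b(y)^{-1}.$$
Let $R_b(y)$ be its $k\times k$ principal submatrix on the first coordinate of each pair. At $y=1$ the blocks are diagonal, and the first coordinate of $(A_\theta(1),P(1))$ is exactly a hidden block. Therefore
$$\sum_{i,j}S_{ij}z_i^Tz_j=\sum_{(y,b)}\langle Q_b(y),\Xi_{y,b}\rangle+\big\langle(1-\theta)R_0(1)+\theta R_1(1),\ \Xi_*\big\rangle.\tag{7}$$
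The sum runs over the $2N+1$ block types. The matrices $\Xi_{y,b}=\sum\xi\xi^T$ are independent standard Wishart matrices with $n$ degrees of freedom. The matrix $\Xi_*$ is an independent $k\times k$ Wishart matrix with $n'$ degrees of freedom.

We also use the game at $\theta=1/2$. It is realized by including hidden blocks of both kinds and giving each the same Gaussian coordinates, divided by $\sqrt2$. Equation (7) still holds.

Let $\mathcal G$ be the event that $\frac n4I\preceq\Xi_{y,b}\preceq4nI$ for all types. For $n\ge j$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [8]. So for large $\ell$, each of $\mathcal G$ and $\{\|\Xi_*\|\le4n'\}$ has probability at least $0.99$.

On these two events, for $\theta\in\{0,\frac12,1\}$, the design satisfies
$$\|\Gamma_A\|,\|\Gamma_P\|\le Y^4,\qquad\|T_b(y_i)^{-1}\|\le Y^6\quad\text{for all }i,b.\tag{8}$$
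Indeed, $z_i=g_i$ on the identity blocks, so $1=\|v_j\|^2\ge\frac n4\|c_j\|^2$. This gives the first bound. Also $\|z_i\|\le2\sqrt{d_0}+7Y^5\le Y^6$. Thus $\frac n4\|T_b(y_i)^{-1}\|_F^2\le\sum_j\|z_j\|^2\le kY^{12}$, which gives the second.

#### 2.4.4. The Hidden Blocks Cannot be Detected

**Lemma 2.9.** *For every design satisfying (8) and every symmetric $S$,*
$$\|R_1(1)-R_0(1)\|_*\le\frac{Cq^2\ell^2}Y\max_{i,b}\|Q_b(y_i)\|.$$

*Proof.* Call the maximum $\Lambda$. Since $T_b$ is unit lower triangular, the entries of $R_b$ are polynomials in $y$ and $r$. Replacing $r$ by $-r$ conjugates $Q_b$ by $I\otimes J$ and leaves $R_b$ unchanged. Hence $R_b$ is a polynomial in $y$ alone.

At $y=-1$ we have $r=0$, and the first diagonal entries of $A_0$ and $A_1$ both equal $-1$. Thus $R_1(-1)=R_0(-1)$, and
$$D(y)=\frac{R_1(y)-R_0(y)}{y+1}$$
is a symmetric matrix polynomial.

The matrix $T_0\oplus T_1$ has size $4k$, determinant one, and entries $O(y)$ as $y\to\infty$. By Jacobi's identity, each minor of its inverse equals, up to sign, a complementary minor of the matrix itself. Each is therefore $O(y^{4k})$. By Cauchy–Binet, $\det(V^TD(y)V)$ has degree at most $8k$ for every constant matrix $V$, whatever its number of columns.

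Next let $x\in\mathcal E$. Then $y=1+x$ is within $2Y^{-11}$ of some $y_i$. The blocks (1) are $C$-Lipschitz for $y\ge2$, so (8) gives
$$T_b(y)=(I+\Delta)T_b(y_i),\qquad\|\Delta\|\le CY^4Y^{-11}Y^6\le\tfrac14.$$
It follows that $Q_b(y)=(I+\Delta)^{-T}Q_b(y_i)(I+\Delta)^{-1}$ has norm at most $2\Lambda$. Hence $\|D(1+x)\|\le4\Lambda/x$ on $\mathcal E$.

Let $\delta_1\ge\dots\ge\delta_k$ be the singular values of $D(1)$, and let $V$ hold orthonormal eigenvectors for the first $j$. Apply Lemma 2.7 to $\det(V^TD(1+x)V)$ with $a=Yj^2/(k\ell)^2$, which lies in $[1,Y/e]$ by (4). We obtain
$$\delta_j^j\le e^{Cj}(4\Lambda/a)^j,\qquad\text{so}\qquad\delta_j\le\frac{C\Lambda q^2\ell^2}{Yj^2}.$$
Sum over $j$ and use $R_1(1)-R_0(1)=2D(1)$. ∎

*Proof of Theorem 2.6.* Condition on $\Xi_*$ with $\|\Xi_*\|\le4n'$. Regard $x=(\Xi_{y,b})$ as a point in a Euclidean space with the Frobenius inner product, and let $\varphi$ be its density.

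By (7), the player makes $k(k+1)/2$ observations. Each is affine in $(x,\theta)$, with coefficients determined by earlier observations. Their linear parts in $x$ are independent, because $Q_0(1)=S\otimes I_2$. After Gram–Schmidt and subtraction of known constants, the observations are
$$w_i=\langle e_i,x\rangle+(\theta-\tfrac12)a_i,$$
where the $e_i$ are orthonormal and $e_i,a_i$ depend only on $w_1,\dots,w_{i-1}$.

Put $u_w=\sum_ia_ie_i$, and let $\mathcal X_w$ be the affine space $\{x:\langle e_i,x\rangle=w_i\text{ for all }i\}$. It consists of the points that produce $w$ when $\theta=1/2$. Applying Fubini's theorem one observation at a time, the transcript has density
$$p_\theta(w)=\int_{\mathcal X_w}\varphi\big(x-(\theta-\tfrac12)u_w\big)\,dx.$$

Suppose $\mathcal X_w$ meets $\mathcal G$, so that the design of $w$ satisfies (8). Choose $S$ whose tuple $(Q_b(y))$ equals $u_w$. Comparing the coefficients of $\theta$ in (7) gives
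$$\|u_w\|_F^2=\langle R_1(1)-R_0(1),\Xi_*\rangle.$$
By Lemma 2.9 and (4),
$$\frac{\|u_w\|_F}{\sqrt n}\le\frac{Cn'q^2\ell^2}{Y\sqrt n}\le\frac{C\alpha^2q^{5/2}\ell^{11/2}}Y\le\frac1{10}.$$

Each Wishart factor of $\varphi$ is proportional to $(\det\Xi)^{(n-2k-1)/2}e^{-\operatorname{tr}\Xi/2}$. For $x\in\mathcal X_w\cap\mathcal G$, put $\Delta=\frac12\Xi^{-1/2}u_w\Xi^{-1/2}$ in each component. Then $\sum\|\Delta\|_F^2\le1/(25n)$, so
$$\sqrt{\varphi(x+u_w/2)\varphi(x-u_w/2)}=\varphi(x)\prod\det(I-\Delta^2)^{(n-2k-1)/4}\ge e^{-1/50}\varphi(x).$$
Cauchy–Schwarz on each $\mathcal X_w$, followed by integration over $w$, gives
$$\int\sqrt{p_0p_1}\,dw\ge e^{-1/50}\,\mathbb P(\mathcal G)\ge0.97.$$
The total variation distance between $p_0$ and $p_1$ is thus at most $\sqrt{1-0.97^2}<0.25$. Averaging over $\Xi_*$ and the player's random choices gives a distance of at most $0.26$. By Lemma 2.8, this contradicts (5). ∎

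The classes $\mathcal C(d,\kappa)$ grow with $\kappa$. Applying the theorem at $\kappa=d^5$ therefore gives the bound $\Omega(d/\log^4d)$ for all $\kappa\ge d^5$ and fixed $\alpha$.

The construction also applies to other forecasts. Take $\alpha=4$ and omit the padding. More than 90% of the eigenvalues are then close to $1$ under one hypothesis and close to $3/2$ under the other. So, in the worst case over $d$, estimating $\frac1d\operatorname{tr}(M^{-1}A)$ or $\frac1d\log\det(M^{-1}A)$ to within $0.1$ also takes $\Omega(\kappa^{1/5}/\log^4\kappa)$ queries.

## 3. Conclusions

With a factor of the preconditioner, symmetric stability costs a constant number of products. With only the solver's access, a constant-factor estimate costs $\min\{d,\kappa^{1/5}\}$ products up to logarithms, and can be far more expensive than the solve it is meant to forecast.

The logarithmic gap between Theorems 2.5 and 2.6 remains open, as does the optimal dependence on a small relative error. We have not analyzed Algorithm 1 in floating point arithmetic. It would also be useful to identify classes of unfactored preconditioners whose structure restores the constant cost.
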